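# The Sample Complexity of Efficient Tensor Ring Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-order tensor ring (TR) of size $n\times\dots\times n$ and rank $r$ has about $dnr^2$ degrees of freedom, while the known guarantee for completing it asks for about $n^{\lceil d/2\rceil}r^2$ random entries. We study how many entries an efficient algorithm needs when the TR factors are Gaussian. Let $m_*=\min\{nr^4,\,n^{d/2}r^2\}$. For $d=3$ and every rank, a polynomial-time algorithm recovers the factors exactly from $m_*\operatorname{polylog}(n)$ uniformly random entries, provided the tensor has that many. For $d\ge4$ the same holds when $r\le n^{1/4}/\operatorname{polylog}(n)$ and when $r^2\ge n^{d/2-1}$. We also prove a matching lower bound for every $d$ and every polynomially growing rank. With polynomially fewer than $m_*$ slightly noisy entries, no low-degree polynomial can predict even the magnitude of a missing entry.

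## 1. Introduction

Multi-dimensional data are stored as tensors, and a tensor decomposition describes such an array by a few small factors [1]. When the factors have far fewer parameters than the array has entries, one may hope to infer the array from a random sample. This is tensor completion, and its central theoretical question is how large the sample must be.

The answer depends on the decomposition and on the computing time allowed. For a $d$-order tensor of side $n$ and small CP rank, polynomial-time methods use about $n^{d/2}$ entries [2, 3]. So do methods based on the tensor train decomposition [4]. Without a time limit, about $n\ln n$ entries determine a generic tensor of constant CP rank [5]. Efficient methods with nearly linear sample size are known for rank one [6, 7] and for specially designed sampling patterns [8].

The TR decomposition [9], known in physics as a periodic matrix product state [10], writes each entry as the trace of a product of $r\times r$ matrices. Alternating least squares was applied to TR completion in [11]. Huang, Liu, Liu and Zhu [12] gave a guarantee for a convex program with $n^{\lceil d/2\rceil}r^2\operatorname{polylog}(n)$ entries, for incoherent rings with $r^2\le n$. Noisy observations are treated in [13]. These programs complete low-rank unfoldings and do not return the factors. The decomposition algorithms of [14, 15] return the factors when the sides are of order at least $r^2$, and they read the whole tensor or chosen fibers.

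However, a ring has only $dnr^2-dr^2+1$ degrees of freedom. The authors of [12] observed this gap in experiments on Gaussian rings and left open how far their bound can be improved. We show that for efficient algorithms the relevant quantity is
$$m_*=\min\{nr^4,\ n^{d/2}r^2\}.$$
The first term is reached by an algorithm that works with squared entries. The second is reached by an algorithm that applies even when no unfolding has low rank. A lower bound for low-degree polynomials matches both terms.

Several ingredients are borrowed:

- gluing two copies of a tensor along one mode [2];
- intersecting the ranges of overlapping windows [10];
- spectral initialization for phase retrieval [16];
- elimination over $\mathbb F_2$ to find signs [6, 7];
- alternating least squares with resampling [17];
- the cumulant bound of Schramm and Wein [18].

Our rounding of an approximate matrix algebra is close in spirit to [19] and uses an inequality of Connes [20].

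Section 2 fixes the notation and the model. Section 3 states the results. Section 4 proves the upper bound from five lemmas, which are established in the appendices, and then proves the lower bound. Section 5 concludes.

## 2. Notations and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{avg}$ for an average over a finite index set. The spaces $\mathbb M$ of $r\times r$ matrices and $\mathbb S$ of symmetric ones carry the Frobenius inner product. Linear maps on them are normed accordingly. The order $d\ge3$ is fixed, $r\ge2$, $n$ is large, and constants may depend on $d$.

We write $X\prec a$ if $(\mathbb E|X|^q)^{1/q}\le(q\ln n)^{O(1)}a$ for all $q\ge2$. This relation is preserved by sums, products, conditional expectations and maxima of polynomially many terms. By hypercontractivity, a Gaussian polynomial of bounded degree satisfies $X\prec(\mathbb EX^2)^{1/2}$.

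The letter $\lambda$ denotes a power of $\ln n$ whose exponent depends only on $d$ and may change between lines. If $X\prec a$, Markov's inequality gives $|X|\le\lambda a$ outside an event of probability $O(e^{-\ln^2n})$. Outside such an event, the relation also survives conditioning on part of the randomness. We discard these events without further comment.

### 2.2 Tensor Ring Decomposition

A ring has $d$ *sites*, and site $l$ has *slices* $G^{(l)}_1,\dots,G^{(l)}_n\in\mathbb M$. Its entries are
$$T_e=\operatorname{tr}\big(G^{(1)}_{e_1}\cdots G^{(d)}_{e_d}\big),\qquad e\in[n]^d.$$
A *gauge transformation* $G^{(l)}_i\mapsto g_lG^{(l)}_ig_{l+1}^{-1}$, with $g_{d+1}=g_1$, leaves the tensor unchanged.

The entries of all slices are independent $\mathcal N(0,1/r)$ variables. Thus $\|G^{(l)}_i\|\prec1$ and $\mathbb ET_e^2=1$. Each position belongs to the sample $\Omega$ independently with probability $p=m/n^d\le1$. We observe
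$$y_e=T_e+\sigma z_e,\qquad e\in\Omega,$$
where the $z_e$ are independent standard Gaussians and $0\le\sigma\le1$. Algorithms use real arithmetic and know $r$ and $p$.

## 3. Main Result

**Theorem 1 (Tensor ring completion).** *For every $d\ge3$ there is a constant $C_0$ with the following property. Suppose that one of these conditions holds:*

1. $m\ge nr^4\ln^{C_0}n$ *and* $n\ge r^4\ln^{C_0}n$;
2. $m\ge n^{d/2}r^2\ln^{C_0}n$.

*(a) If $\sigma=0$, an algorithm recovers the factors exactly with probability at least $1-n^{-10}$. That is, from the same sample and for every $\delta>0$, it computes in time $\operatorname{poly}(n,\ln(1/\delta))$ matrices satisfying*
$$\|\hat G^{(l)}_i-g_lG^{(l)}_ig_{l+1}^{-1}\|_F\le\delta\quad\text{for all }l,i,$$
*where $\|g_l\|,\|g_l^{-1}\|=O(1)$.*

*(b) For $0\le\sigma\le1$ and any given position $e_0$, a polynomial-time algorithm that does not read $y_{e_0}$ outputs $\hat x$ with $\hat x-T_{e_0}^2\to0$ in probability.*

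Part (b) lets us state the converse for the same task.

**Theorem 2 (Low-degree lower bound).** *Let $0<\sigma\le1$, fix $e_0$, and remove it from $\Omega$. Put*
$$\Lambda=\min\{r^2,\ m_*/m\},\qquad \theta=(D+2)^{4d}\sigma^{-2}\Lambda^{-1/2}.$$
*If $\theta\le1/2$, then every polynomial $f$ of degree at most $D$ in the observations, with coefficients depending arbitrarily on $\Omega$, satisfies*
$$\mathbb E\,(f-T_{e_0}^2)^2\ge\operatorname{Var}(T_{e_0}^2)-2\theta .$$

The variance is at least $2$, because $T_{e_0}$ is a scale mixture of Gaussians. If $r\ge n^{\varepsilon}$ and $m\le n^{-\varepsilon}m_*$, polynomials of degree $n^c$ are therefore asymptotically no better than a constant, even at noise level $n^{-c}$. Here $c>0$ depends on $d$ and $\varepsilon$.

For $d=3$, failure of $n\ge r^4\ln^{C_0}n$ implies $n^{3/2}r^2\le nr^4\ln^{C_0}n$. Hence $m\ge m_*\ln^{2C_0}n$ always suffices, and the two theorems give the same exponent at every rank:

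| Rank, $d=3$ | Number of entries |
|---|---|
| $r\le n^{1/4}$ | $nr^4$ |
| $n^{1/4}\le r\le n^{3/4}$ | $n^{3/2}r^2$ |
| $r\ge n^{3/4+\varepsilon}$ | low-degree prediction fails even from all other entries |

For $d\ge4$ the exponents agree when $r\le n^{1/4}/\operatorname{polylog}(n)$ and when $r^2\ge n^{d/2-1}$. At low rank, the bound of [12] thus drops to one that is linear in $n$. For fourth-order rings with $r^2\ge n$, the regime that covers most of the phase-transition experiment in [12], low-degree methods cannot improve on $n^2r^2$.

Appendix D shows that $nr^2\operatorname{polylog}(n)$ noiseless entries already determine the factors locally, up to gauge. Theorem 2 is evidence that efficient methods cannot reach this count. It concerns a restricted class of estimators and does not exclude algebraic algorithms that need exact data.

## 4. Architecture of the Proof

The algorithm first constructs rules that estimate slices it has not seen before. It then improves these rules by alternating least squares and finishes by gradient descent.

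**Groups.** Divide the indices of each site into $\lceil\ln^2n\rceil$ groups of size $n_0=\lfloor n/\lceil\ln^2n\rceil\rfloor$. Leftover indices are handled at the end. Each stage takes new groups, and $O(\ln n)$ groups are used in total. We analyze a stage conditionally on the earlier ones.

Set $\eta=\ln^{-C_1}n$. If $C_0$ is large compared with $C_1$, the two conditions of Theorem 1 give, respectively,
$$\min\{n_0,\ pn_0^{d-1}\}\ge r^4/\eta^2,\tag{1}$$
$$pn_0^{d/2}\ge r^2/\eta^2.\tag{2}$$
A quantity is *small* if it is $\prec\eta^c$ for some $c=c(d)>0$. No exponent hidden in $\prec$ depends on $C_1$. Choosing $C_1$ last therefore puts every small quantity below any required power of $1/\ln n$.

**Two standard operations.** Suppose the truth satisfies known convex constraints. *Clipping* an estimate means replacing it by the nearest feasible point, in the norm used to measure its error. In our uses this is a semidefinite program, and it at most doubles the error.

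Next, suppose $\|M-PQ^T\|\le\epsilon$, where $P$ and $Q$ are within $\epsilon$ of isometries. By Wedin's theorem, the leading left and right singular vectors of $M$ are within $O(\epsilon)$ of $PO$ and $QO$, for a single orthogonal matrix $O$.

**Windows.** For a family $X=(X_w)$ of $N$ matrices, define
$$\|X\|_{\rm row}=\|\operatorname{avg}X_wX_w^T\|^{1/2},\qquad\|X\|_{\rm col}=\|\operatorname{avg}X_w^TX_w\|^{1/2}.$$
Let $\|X\|_{\rm rc}$ be the larger of the two. For a family in $\mathbb M$, define also
$$F_X:\mathbb M\to\mathbb R^N,\qquad F_X(h)=\sqrt{r/N}\,(\langle X_w,h\rangle)_w.$$
The product family is $XY=(X_wY_u)_{w,u}$. The row norm, the column norm and $\|F_X\|$ are submultiplicative. For the last, use that multiplication $\mathbb M\otimes\mathbb M\to\mathbb M$ has norm $\sqrt r$.

A *window* is a product of boundedly many independent families, each consisting of the slices of one site in one group, or of their transposes. Its members are indexed by *words* $w\in[n_0]^\ell$. Each member has mean zero and covariance $I/r$.

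**Lemma 1 (Averages over words).** *Let $\xi^l_i$, $l\le\ell=O(1)$, $i\le n_0$, be independent variables, and let $N=n_0^\ell$. Objects indexed by $w$ are functions of $\xi^1_{w_1},\dots,\xi^\ell_{w_\ell}$. Let $\mathbb E_l$ integrate out position $l$.*

*(a) If $\|Y_w\|\prec a$ and $\|\mathbb E_lY_w\|\prec b$ for all $l$, then*
$$\|\operatorname{avg}(Y_w-\mathbb EY_w)\|\prec a/\sqrt N+b/\sqrt{n_0}.$$

*(b) If $\|v_w\|^2\prec k$ and $\|\mathbb E_lv_wv_w^T\|\prec b$ for all $l$, then $\|\sum v_wv_w^T\|\prec Nb+k$.*

*(c) Suppose $v_w$ and $v'_w$ satisfy these hypotheses with $b=1$. Let $\chi_w$ be independent Bernoulli$(p)$ variables, with $pN\ge k$. Then*
$$\big\|\operatorname{avg}\big(p^{-1}\chi_wv_wv_w'^T-\mathbb Ev_wv_w'^T\big)\big\|\prec n_0^{-1/2}+\sqrt{k/(pN)}.$$

A *distorted window* is a product of families $(\mathcal P_w(X_w))_w$, where the windows $X$ are independent and the $\mathcal P_w$ are fixed linear maps of norm $O(1)$. Given all its slices but one, each factor is Gaussian with covariance of norm $\prec1/r$. It therefore has spectral norm $\prec1$. It follows that $\sqrt r$ times a distorted window satisfies (b) with $k=r^2$ and $b=1$.

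In particular, every window satisfies
$$\begin{gathered}\|\operatorname{avg}X_wX_w^T-I\|+\|\operatorname{avg}X_w^TX_w-I\|\prec\eta,\qquad\|F_X\|^2\prec1+r^2/N,\\ \|F_X^TF_X-I\|\prec\eta\quad\text{if }N\ge r^2/\eta^2.\end{gathered}\tag{3}$$

**Readers.** Cut the ring into $s\ge3$ consecutive blocks of sites. If $w$ is a word of one block and $v$ a word of its complement, then $T_{wv}=\operatorname{tr}(X_wY_v)$.

A *reader* for the block estimates $X_w$, for any $w$ from unused groups, from the observations $y_{wv}$ with $v$ in a fixed window. Different readings use disjoint sets of entries. A reader has *accuracy* $\epsilon$ if its output is $\mathcal O_w(X_w)$, where the linear map $\mathcal O_w$ depends only on $\Omega$ and on used slices, and $\|\mathcal O_w-I\|\le\epsilon$.

Estimates are compared with the truth after one common gauge transformation. It depends only on earlier stages, and we usually omit it.

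**Lemma 2 (Correlation readers).** *Let $Y$ be a complementary window with $pN\ge r^2/\eta^2$. Let $\hat Y$ be an earlier estimate of it, clipped so that $\|F_{\hat Y}\|\le2$ and $\|\hat Y_v\|_F\le\lambda\sqrt r$. Define*
$$\hat X_w=\frac r{pN}\sum_{v:\,wv\in\Omega}y_{wv}\hat Y_v^T.$$

*(a) If $\sigma=0$ and $\|F_{\hat Y}-F_Y\|$ is small, this reader has small accuracy.*

*(b) If $\|\hat Y-Y\|_{\rm rc}$ is small, the reader is* weak, *in the following sense. Given $\Omega$, we have $\hat X_w=\mathcal O_w(X_w)+\xi_w$, where $\|\mathcal O_w\|\le5$ and $\xi_w$ is an independent centered Gaussian with covariance of norm $O(\sigma^2\eta^2/r)$. The error $\Delta_w=\hat X_w-X_w$ has small $\|\mathbb E\Delta_w\Delta_w^T\|$ and $\|\mathbb E\Delta_w^T\Delta_w\|$.*

**Lemma 3 (Initialization from squared entries).** *Under (1), Theorem 1(b) holds. If $\sigma=0$, readers of small accuracy for all $d$ sites can be constructed in polynomial time, in a common orthogonal gauge.*

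**Lemma 4 (Initialization from reflected windows).** *Under (2), Theorem 1(b) holds. If $\sigma=0$, readers of small accuracy for three blocks covering the ring can be constructed in polynomial time, in a common orthogonal gauge. Each complementary window has $pN\ge r^2/\eta^2$.*

**Lemma 5 (Refinement).** *Let $\sigma=0$. Suppose all blocks have readers of small accuracy in a common orthogonal gauge, and each complementary window has $pN\ge r^2/\eta^2$. Then the conclusion of Theorem 1(a) holds.*

**Proof of Theorem 1.** Apply Lemma 3 under condition 1 and Lemma 4 under condition 2. This gives part (b), and Lemma 5 gives part (a). The discarded events have total probability below $n^{-10}$. ∎

**Proof of Theorem 2.** For a multiset $\alpha$ of positions other than $e_0$, let $\kappa_\alpha$ be the joint cumulant of $x=T_{e_0}^2$ and the entries listed in $\alpha$. For fixed $\Omega$, Theorem 2.2 of [18] gives
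$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D,\ \operatorname{supp}\alpha\subseteq\Omega}\sigma^{-2|\alpha|}\kappa_\alpha^2/\alpha!.$$
The empty multiset contributes $(\mathbb Ex)^2$. Averaging over $\Omega$, it suffices to show
$$\sum_{1\le|\alpha|\le D}p^{|\operatorname{supp}\alpha|}\sigma^{-2|\alpha|}\kappa_\alpha^2\le2\theta.\tag{4}$$

Let $\alpha$ have size $k$ and $j$ distinct members. Let it use $v$ slices that $e_0$ does not use. Draw a $d$-gon for each member of $\alpha$ and two for $e_0$. By Wick's formula, $\kappa_\alpha$ is a sum over pairings of sides carrying the same slice. Only those pairings contribute that connect all polygons, the two copies of $e_0$ being regarded as joined.

Such a pairing produces a closed surface with one or two components. Each edge contributes $1/r$ and each vertex contributes $r$, so its weight is $r^{\chi-k-2}$, where $\chi$ is the Euler characteristic. Let $c\in\{1,2\}$ be the largest number of components that occurs. Since $\chi\le2c$,
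$$\kappa_\alpha^2\le(k+2)^{d(k+2)}r^{4(c-1)-2k}.$$
We claim that
$$W:=p^jn^vr^{4(c-1)-2k}\le\Lambda^{-k/2}.\tag{5}$$

Fix a pairing with $c$ components. Let $O$ be the set of members of $\alpha$ having odd multiplicity in some component. The other $j'=j-|O|$ members have multiplicity at least two, so $u=k-|O|-2j'\ge0$.

Every slice occurs an even number of times in each component. Hence a slice outside $e_0$ that is used by $O$ is used by at least two members of $O$. Let $t$ count the incidences between $O$ and the slices of $e_0$. By connectedness, the remaining members can be ordered so that each adds at most $d-1$ slices. Therefore
$$v\le(d|O|-t)/2+(d-1)j'.$$
Put $\rho_1=pn^{d/2}/r^2$ and $\rho_2=pn^{d-1}/r^4$. These two numbers and $r^{-2}$ are at most $1/\Lambda$, and
$$W\le\rho_1^{|O|}\rho_2^{j'}r^{-2u}\cdot r^{4(c-1)}n^{-t/2}.$$
This proves (5) when $c=1$.

If $c=2$, each component contains one copy of $e_0$. The odd members $O_1,O_2$ of the two components then each cover all slices of $e_0$. As $e_0\notin\alpha$, both sets have at least two members. Moreover $u\ge|O_1\cap O_2|$, so $|O|+u\ge4$. There are two cases.

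- If $O_1\cap O_2=\emptyset$, then $t\ge2d$ and $r^4n^{-t/2}\le\rho_1^{-2}$.
- Otherwise $t\ge d$ and $u\ge1$, and $r^4n^{-t/2}\le r^2\rho_1^{-1}$.

In both cases $W\le\Lambda^{-(|O|+u-2+j')}\le\Lambda^{-k/2}$, which proves (5).

There are at most $(k+1)^{dk}$ patterns of equalities among the indices, and each has at most $n^v$ realizations. The terms of size $k$ in (4) therefore sum to at most $(k+2)^{4dk}\sigma^{-2k}\Lambda^{-k/2}\le\theta^k$. Summing over $k$ gives (4). ∎

## 5. Conclusion

For Gaussian tensor rings of order three, polynomial-time completion and the low-degree lower bound meet at $\min\{nr^4,n^{3/2}r^2\}$ entries. At higher order they meet at $m_*$ for low and for high ranks. We have not determined the threshold for $d\ge4$ and $n^{1/2}<r^2<n^{d/2-1}$. Non-Gaussian factors and lower bounds without noise are also not treated here.

## Appendix A. Proofs of Lemmas 1 and 2

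We use the matrix moment inequalities of [21, Theorem A.1], with the usual symmetrization and dilation. Write $\|\cdot\|_q$ for the $L_q$ norm of the spectral norm. For independent matrices of polynomial size and $q\ge\ln n$, they state that
$$\Big\|\sum(Y_i-\mathbb EY_i)\Big\|_q\le O(\sqrt q)\max\Big\{\Big\|\sum\mathbb EY_iY_i^T\Big\|,\Big\|\sum\mathbb EY_i^TY_i\Big\|\Big\}^{1/2}+O(q)\big\|\max_i\|Y_i\|\big\|_q.\tag{A.1}$$
For positive semidefinite summands they state that
$$\Big\|\sum Y_i\Big\|_q\le2\Big\|\sum\mathbb EY_i\Big\|+O(q)\big\|\max_i\|Y_i\|\big\|_q.\tag{A.2}$$

Two consequences of (A.1) will be used repeatedly. Let $\|U\|,\|W\|\prec1$ and $\kappa=O(1)$. Suppose the rows form blocks $(U_i,W_i)$ that are independent under $\mathbb E_l$ and have squared norms $\prec\kappa$. Since $\|\sum U_i^TW_iW_i^TU_i\|\le\|U\|^2\max\|W_i\|^2$, and symmetrically,
$$\|U^TW-\mathbb E_lU^TW\|\prec\sqrt\kappa.\tag{A.3}$$
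Let $S=\operatorname{diag}(\chi_w/p)$ be an independent sampling matrix. If the rows of $U$ and $W$ have squared norms $\prec p\kappa$, then
$$\|U^T(S-I)W\|\prec\sqrt\kappa.\tag{A.4}$$
To integrate out several positions, we telescope:
$$Y-\mathbb E_1\cdots\mathbb E_\ell Y=\sum_l\mathbb E_1\cdots\mathbb E_{l-1}(Y-\mathbb E_lY).\tag{A.5}$$

**Proof of Lemma 1.** Let $\Sigma_j$ be a partial sum over $j$ positions, with the other indices fixed.

For (a), inequality (A.1) gives $\|\Sigma_j\|\prec n_0^jb+n_0^{j/2}a$ by induction. Apply (A.1) once more, with position $l$ last. The full sum then differs from its $\mathbb E_l$-mean by $\prec n_0^{\ell-1/2}b+n_0^{\ell/2}a$. Now use (A.5).

For (b), inequality (A.2) gives $\|\Sigma_j\|\prec n_0^jb+k$ by induction.

For (c), let $U$ and $W$ have rows $v_w/\sqrt N$ and $v'_w/\sqrt N$. Part (b) verifies the hypotheses of (A.3) with $\kappa=1/n_0+k/N$. Combine (A.3), (A.4) and (A.5). ∎

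**Proof of Lemma 2.** Let $S_w$ be the sampling matrix of the entries being read. The noiseless part of $\hat X_w^T$ is $F_{\hat Y}^TS_wF_Y(X_w^T)$. Put $E=\hat Y-Y$. By (3) and (A.4),
$$\|F_{\hat Y}^TS_wF_Y-I-F_E^TF_Y\|\prec\eta.$$
This gives (a) and the bound on $\|\mathcal O_w\|$.

Up to transposition, the noise has covariance $\frac{\sigma^2r}{pN}F_{\hat Y}^TS_wF_{\hat Y}$, which has the stated norm. The covariance of $F_E^TF_Y(X_w^T)$ is at most $4\operatorname{avg}\operatorname{vec}(E_v)\operatorname{vec}(E_v)^T$. Its two partial traces therefore have norm at most $4\|E\|_{\rm rc}^2$. This gives (b). ∎

## Appendix B. Proof of Lemma 3

For a slice $A$, put $\phi(A)=\sqrt{r/2}\,(A^TA-I)$. This vector in $\mathbb S$ has mean zero and identity covariance. Wick's formula gives, for $X,Y,Z\in\mathbb S$,
$$\begin{aligned}\mathbb E\,\langle\phi,X\rangle\langle\phi,Y\rangle\langle\phi,Z\rangle&=\sqrt{8/r}\,\operatorname{tr}(XYZ),\\ \mathbb E\,A_{ab}A_{a'b'}\langle\phi,X\rangle&=\sqrt2\,r^{-3/2}\delta_{aa'}X_{bb'}.\end{aligned}\tag{B.1}$$
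For the slices $B_j$ of one group, regard $\omega_j=r\operatorname{vec}(B_j)\operatorname{vec}(B_j)^T-I$ as a vector in $\mathbb R^{r^4}$. It is centered, with covariance at most $2I$. Since $n_0\ge r^4$, Lemma 1(b) gives
$$\|\operatorname{avg}\omega_j\omega_j^T\|\prec1.\tag{B.2}$$

### Step 1: Reading $\phi$ in an unknown basis

Fix two consecutive sites, with slices $A_i$ and $B_j$. Within a new group, let $K_{ij}$ be the sum of the observed $y_e^2$ having indices $i,j$ at these sites, divided by $pn_0^{d-2}$. Its mean given $A_i,B_j$ is
$$\sigma^2+\langle A_i^TA_i,B_jB_j^T\rangle/r.$$
By (A.1), sampling and noise contribute a spectral error $\prec n_0/\sqrt{pn_0^{d-1}}$. By Lemma 1(a), the other slices contribute $\prec n_0^{-1/2}$ to each entry, hence $\prec\sqrt{n_0}$ in spectral norm.

Let $H$ be the projection that removes averages. Let $\Phi_A,\Phi_B$ have rows $\phi(A_i)/\sqrt{n_0}$ and $\phi(B_j^T)/\sqrt{n_0}$. Then (1) gives
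$$\Big\|\frac{r^2}{2n_0}HKH-H\Phi_A\Phi_B^TH\Big\|\prec\eta.$$
By Lemma 1, both $H\Phi_A$ and $H\Phi_B$ are within $\lambda\eta$ of isometries. An SVD therefore estimates them up to one common isometry $O$ from $\mathbb R^{\dim\mathbb S}$ onto $\mathbb S$. After clipping and rescaling, the right singular vectors have rows $b_j$ with
$$\sum b_j=0,\qquad\|b_j\|\le\lambda r,\qquad\|\operatorname{avg}b_jb_j^T\|\le2.$$
The map $\mathcal O=\operatorname{avg}b_j\langle\phi(B_j^T),\cdot\rangle$ is within $\lambda\eta$ of $O^T$.

Take another group at the remaining $d-2$ sites, with window $V$. For an unused slice $A$, use the observations of $\operatorname{tr}(AB_jV_v)$ to form
$$\frac{r^2}{2pn_0^{d-1}}\sum_{\text{observed }(j,v)}y^2\,b_j.$$
Subtract the average of this statistic over a new group of slices, and call the result $\psi$. We claim that
$$\psi=\mathcal O\phi(A)+\beta(A)+\xi,\qquad\|\beta(A)\|\prec\eta/r,\qquad\mathbb E[\xi\mid A]=0,\qquad\langle\xi,x\rangle\prec\eta\|x\|.\tag{B.3}$$

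Let $\xi$ be the fluctuation due to sampling and noise. In a unit direction, its variance is $\prec r^4/(pn_0^{d-1})$ and its largest summand is $\prec r^3/(pn_0^{d-1})$. Thus (A.1) gives the last bound.

In a unit direction $x$, the remaining part of the statistic is $\frac{r^2}2\operatorname{avg}_vq(V_v)$, where
$$q(V)=\operatorname{avg}_j\langle b_j,x\rangle\operatorname{tr}(AB_jV)^2.$$
Since $\sum b_j=0$, its mean over $V$ is $\langle\mathcal O(\sqrt{r/2}\,A^TA),x\rangle$. For the same reason, (B.2) shows that the matrix of the quadratic form $q$ has Frobenius norm $\prec1/r$. The gradient of $q$ with respect to the slices of $V$ is then $\prec r^{-3/2}$. The Gaussian Poincaré inequality gives $q-\mathbb Eq\prec r^{-2}$.

By Lemma 1(a), replacing the average over $v$ by the mean costs $\prec n_0^{-1/2}$ in each coordinate. In norm this is $\prec r/\sqrt{n_0}\le\eta/r$. The empirical centering has an error of the same order. This proves (B.3).

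Three choices of the group for $V$ give three readings $\psi^1,\psi^2,\psi^3$, with the same $\mathcal O$ and with noises independent given $A$. Symmetrically, the left singular vectors let us read $\phi(B^T)$ at the second site, through a map that is also within $\lambda\eta$ of $O^T$.

### Step 2: Estimating the product on $\mathbb S$

On a new group, Lemma 1(c) and (B.3) give
$$\|\operatorname{avg}\psi^1(\psi^2)^T-\mathcal O\mathcal O^T\|\prec\eta/r.$$
Multiply the readings by the inverse square root of the symmetrized average. This changes $\mathcal O$ by at most $\lambda\eta$ and brings it within $\lambda\eta/r$ of an isometry. The following operations are basis-free, so in the analysis we take this isometry to be the identity of $\mathbb S$.

Let $L_X(Y)=(XY+YX)/2$. A *query* at a unit vector $X$ takes a new group and returns the symmetric part $\hat L_X$ of
$$\sqrt{r/8}\,\operatorname{avg}\langle\psi^1,X\rangle\psi^2(\psi^3)^T.$$
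By (B.1), (B.3) and Lemma 1(c),
$$\|\hat L_X-L_X\|\le\delta_0:=\lambda\eta/\sqrt r.$$
Queries chosen together may share a group.

### Step 3: Finding matrix coordinates

Let $\mu(X)$ be the largest eigenvalue of $X$. It is also the largest eigenvalue of $L_X$. Start from any unit $X$, with its sign chosen so that $\mu=\mu(X)\ge1/(2\sqrt r)$. Then $\delta_0/\mu$ is small. Let $Y$ maximize $\langle Y,\hat L_XY\rangle$ over unit vectors orthogonal to $X$.

Suppose this maximum is at least $0.9995$ times the top eigenvalue of $\hat L_X$. Then $\operatorname{tr}(XY^2)\ge0.999\mu$. Let $P$ be the spectral projection of $X$ for $[0.9\mu,\mu]$. We obtain $\|(I-P)Y\|_F^2\le0.01$, so $\|PYP\|_F^2\ge0.98$. As $\operatorname{rank}P\le(0.9\mu)^{-2}$, it follows that $\|PYP\|\ge0.89\mu$.

One of the unit vectors $(X\pm Y)/\sqrt2$ thus has top eigenvalue at least $1.26\mu$. Query both and keep the better one. This multiplies $\mu$ by at least $1.2$, so it can happen only $O(\ln r)$ times.

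When the test fails, $\hat L_X$ has a spectral gap of order $\mu$. Its top eigenvector is then within $O(\delta_0/\mu)$ of a rank-one projection, up to a sign that a query detects. Query that vector and take the top eigenvector again. The result $X_1$ is within $O(\delta_0)$ of $u_1u_1^T$ for a unit vector $u_1$.

The eigenvalues of $L_{u_1u_1^T}$ are $1$, $\frac12$ and $0$. The eigenvectors $J_2,\dots,J_r$ of $\hat L_{X_1}$ with eigenvalue near $\frac12$ are therefore close to
$$(u_1u_a^T+u_au_1^T)/\sqrt2,\qquad a=2,\dots,r,$$
for some orthonormal basis $(u_a)$. The error of the matrix formed by these vectors has spectral norm $O(\delta_0)$.

With exact quantities, the entries of $Z\in\mathbb S$ in this basis are, for $a,b\ge2$,
$$Z_{11}=\langle Z,X_1\rangle,\qquad Z_{1a}=\langle Z,J_a\rangle/\sqrt2,\qquad Z_{ab}=2\langle J_b,L_{J_a}Z\rangle-\delta_{ab}Z_{11}.$$
Query all $J_a$, use these formulas and symmetrize. Each row has error $O(\delta_0)\|Z\|_F$, so the total error is at most $\lambda\eta\|Z\|_F$.

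Use the basis $(u_a)$ as the gauge between the two sites, and repeat for every consecutive pair. All readings now lie in $\mathbb S$ and satisfy (B.3) with $\|\mathcal O-I\|\le\lambda\eta$.

### Step 4: Reading slices up to sign

Let $B$ be an unused slice. Take a new group at all other sites, so that the entries through $B$ are $T=\operatorname{tr}(A_iBC_kV_v)$. For $d=3$, set $V=I$. Let $\psi_i$ and $\psi'_k$ be the readings of $\phi(A_i)$ and $\phi(C_k^T)$. Define a symmetric operator on $\mathbb M$ by
$$\hat{\mathcal M}(W)=\frac r{pn_0^{d-1}}\sum_{\text{observed}}y^2\,\psi_iW\psi'_k.$$
We identify $Z\otimes Z'$ with the operator $W\mapsto ZWZ'$. By (B.1), the ideal mean $\Gamma_B=r\,\mathbb E[T^2\phi(A)\otimes\phi(C^T)\mid B]$ satisfies
$$\langle\Gamma_B,Z\otimes Z'\rangle=\tfrac2r\operatorname{tr}(ZBZ'B^T),\qquad\Gamma_B(W)=\tfrac1r\big(\langle B,W\rangle B+BW^TB\big).$$
Write $\hat{\mathcal M}=\Gamma_B+\mathcal R+\mathcal N+\mathcal R'$. We define and bound the three error terms in turn.

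The term $\mathcal R=(\mathcal O\otimes\mathcal O'-I)\Gamma_B$ comes from the linear distortion of the readings. Since $\|\Gamma_B\|_F\prec1$, we have $\|\mathcal R\|\prec\eta$. As a random vector, $\Gamma_B$ has a mean of norm $2/r$ and covariance at most $8r^{-4}I$. Summing over the $r^2$ coordinates of $\mathcal R(Z)$ gives $\|\mathcal R(Z)\|_F\prec\eta\|Z\|_F/r$ for each fixed $Z$.

The term $\mathcal N$ is the fluctuation due to sampling and noise, given all slices and readings. By Lemma 1(b), the empirical second-moment matrices of the vectors $\psi_i$ and $\psi'_k$ have norm $\prec1$. Consequently
$$\|\operatorname{avg}\psi_i^2\|+\|\operatorname{avg}\psi_k'^2\|\prec r,\qquad\operatorname{avg}\langle Z,\psi_iW\psi'_k\rangle^2\prec\|Z\|_F^2\|W\|_F^2,$$
uniformly in $Z$ and $W$. Each summand of $\hat{\mathcal M}$ has norm $\prec r^3/(pn_0^{d-1})$. Thus (A.1) gives $\|\mathcal N\|\prec\eta$ and $\langle Z,\mathcal N(W)\rangle\prec\eta\|Z\|_F\|W\|_F/r$ for fixed $Z,W$.

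The remainder satisfies $\|\mathcal R'\|_F\prec\eta/r$. Indeed, (B.1) gives $\mathbb E_C[T^2\phi(C^T)]=\sqrt2r^{-3/2}P^TP$ with $P=VAB$. Hence integrating out $C$ and its reading in $(T^2+\sigma^2)\psi'$ leaves a vector of norm $\prec1/r$. The same holds for $A$.

For fixed $v$, apply Lemma 1(a) to the vectors $(T^2+\sigma^2)\psi_i\otimes\psi'_k$, with $a=r^2$ and $b=1$. The resulting error in $\hat{\mathcal M}$ is $\prec r(r^2/n_0+n_0^{-1/2})\prec\eta/r$. The terms of the mean containing $\beta$ are $\prec r\cdot(\eta/r)\cdot(1/r)$. Finally, the main term is multiplied by $\operatorname{avg}\|V_v\|_F^2/r$, which is within $\lambda n_0^{-1/2}$ of $1$. This proves the bound on $\mathcal R'$.

Put $\epsilon=\eta^{1/6}$. We now construct $\hat B$ such that, for some sign $\zeta$ and every fixed $Z$,
$$\langle Z,\zeta\hat B-B\rangle\prec\epsilon\|Z\|_F/\sqrt r.\tag{B.4}$$

*Suppose $r\ge1/\epsilon$.* Then $\hat{\mathcal M}$ is within $\prec\epsilon$ of the projection onto $B$. Its top eigenvector $W$, scaled to norm $\sqrt r$, satisfies $\|\zeta W-B\|_F\prec\epsilon\sqrt r$. Form a second copy of $\hat{\mathcal M}$ from another group, and apply it to $W$ to obtain $\hat B$.

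Given the slices and readings, the new $\mathcal N$ is independent of $W$. The three error terms therefore contribute $\prec\eta\|Z\|_F/\sqrt r$. The remaining terms are
$$\Big(\frac{\langle B,\zeta W\rangle}r-1\Big)\langle Z,B\rangle+\frac{\langle Z,BB^TB\rangle}r+\frac{\langle Z,B(\zeta W-B)^TB\rangle}r.$$
Each is $\prec\epsilon\|Z\|_F/\sqrt r$. For the second, orthogonal invariance gives $\langle Z,BB^TB\rangle\prec\|Z\|_F/\sqrt r$.

*Suppose $r<1/\epsilon$.* The entries of $r\hat{\mathcal M}$ give all numbers $B_{ab}B_{ce}+B_{ae}B_{cb}$ with maximal error $\delta_1\prec r\eta$. Choose $(c,e)$ with the largest estimated $B_{ce}^2$, and let $\hat B_{ce}$ be the square root of its positive part. Solve for row $c$ and column $e$, and then for the other entries, dividing by $\hat B_{ce}$. Truncate every entry to $[-\hat B_{ce},\hat B_{ce}]$.

If $\hat B_{ce}^2\ge10\delta_1$, the entrywise error up to a global sign is $O(\delta_1/\hat B_{ce})$. Otherwise both matrices have entries $O(\sqrt{\delta_1})$. Hence $\|\zeta\hat B-B\|_F\prec r^{3/2}\sqrt\eta\le\epsilon/\sqrt r$, and (B.4) follows.

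### Step 5: Finding the signs

Apply Step 4 to every slice of a new group. Given the earlier groups, the pairs $(G,\Delta)$ with $\Delta=\zeta\hat G-G$ are independent. Applied entrywise, (B.4) gives $\|\hat GW\|_F\prec\|W\|_F$ for independent $W$. Let $\hat T$ be the ring formed from the $\hat G$. Replacing one factor at a time gives
$$\Big|\hat T_e\prod_l\zeta^{(l)}_{e_l}-T_e\Big|\prec\epsilon.\tag{B.5}$$
Placing the indices of $e_0$ in this group proves Theorem 1(b).

Now let $\sigma=0$, and let $\tau=\lambda\epsilon$ exceed all errors in (B.5). For each observed $e$ within the group with $|y_e|>\tau$, impose
$$\prod_l\hat\zeta^{(l)}_{e_l}=\operatorname{sign}(y_e\hat T_e).$$
The true signs satisfy these equations, so elimination over $\mathbb F_2$ finds a solution $\hat\zeta$.

The positions used here have not been read before. An assignment violating at least $\eta n_0^d$ of the possible equations survives with probability at most $e^{-\eta pn_0^d}$. A union bound over the $2^{dn_0}$ assignments excludes all such assignments.

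The Carbery–Wright inequality [22] gives $\mathbb P(|T_e|\le\tau)=O(\tau^{1/d})$, since $T_e$ is a Gaussian polynomial of degree $d$ with unit second moment. By Lemma 1(a), the fraction of such positions is small. Thus, for a small $\gamma$,
$$\prod_l\operatorname{avg}_i\big(\zeta^{(l)}_i\hat\zeta^{(l)}_i\big)\ge1-2\gamma.$$
At each site, $\zeta\hat\zeta$ is therefore constant outside a fraction $\gamma$ of the slices. The constants have product one, so they are absorbed into the gauge.

At any site, (B.4) and Lemma 1(b) give $\|F_\Delta\|\prec\epsilon$. For unit $h$, we have $r\langle G_i,h\rangle^2=1+\langle\omega_i,h\otimes h\rangle$. By (B.2) and Cauchy–Schwarz, the wrongly signed slices contribute $\prec\sqrt\gamma$ to the squared norm of the error map. Hence $\|F_{\hat\zeta\hat G}-F_G\|$ is small at each site. By submultiplicativity, the same holds for every complementary window. Lemma 2(a) supplies the readers. ∎

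## Appendix C. Proof of Lemma 4

Cut the ring into blocks $A,B,C$. Block $C$ has one site if $d$ is odd and two if $d$ is even. Blocks $A$ and $B$ have equal length. In one group, let $A$ and $B$ have $N$ words each and let $C$ have $N'$ words.

We have $N\sqrt{N'}=n_0^{d/2}$ and $\sqrt{N'}\le N$. Thus (2) gives $pN^2,\ pNN'\ge r^2/\eta^2$, and in particular $N\ge r$. Superscripts will denote different groups.

We need two bounds for a window $X$ with $N_X$ words. For fixed $Z\succeq0$,
$$\|\operatorname{avg}X_wZX_w^T\|\le\lambda(\operatorname{tr}Z/r+\|Z\|/N_X).\tag{C.1}$$
If $N_X\ge r$, then simultaneously for all $h$, with $\|\cdot\|_*$ the nuclear norm,
$$\operatorname{avg}\langle X_w,h\rangle^2\le\lambda\|h\|_*^2/r.\tag{C.2}$$

For one site, the standard norm bound for Gaussian matrices with independent rows gives
$$\|\operatorname{avg}G_iZG_i^T\|^{1/2}\le\sqrt{\operatorname{tr}Z/r}+(1+u)\sqrt{\|Z\|/n_0}$$
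with probability at least $1-e^{-u^2r/2}$. The trace grows by at most the factor $\max\|G_i\|^2$. Take $u=2\ln n$ and iterate over the sites to get (C.1).

The failure probability permits a union bound over a $\frac12$-net of unit vectors $v$, with $Z=vv^T$. This proves (C.2) for rank-one $h$. Convexity proves it in general.

### Step 1: Reflected windows

Call a window $X$ *known* if we have computed a matrix at small spectral distance from $F_XO$, for some orthogonal $O$. We show that
$$X=(A^1)^TA^2\qquad\text{and}\qquad Y=B^1(B^2)^T$$
are known, with the same $O$.

For $a=1,2$, let $T^a_k$ be the $N\times N$ matrix with entries $\operatorname{tr}(A^a_wB^a_uC_k)$. Let $\tilde T^a_k$ contain its observations divided by $p$, and zeros elsewhere. Compute
$$M=\frac{r^2}{N^2N'}\sum_k\tilde T^1_k\otimes\tilde T^2_k.$$
Integrating out $C$ gives
$$\mathbb E_C\,T^1_k(w,u)T^2_k(w',u')=\tfrac1r\big\langle(A^1_w)^TA^2_{w'},\,B^1_u(B^2_{u'})^T\big\rangle.$$
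The mean of $M$ given the $A^a$ and $B^a$ is therefore $F_XF_Y^T$.

The rows of $T^a_k$ have squared norms $\prec N$. Their second-moment matrices over any one site of $A$ have norm $\prec(N/r^2)\|F_{B^a}\|^2$. Lemma 1(b) and (3) give
$$\|T^a_k\|^2\prec N+N^2/r^2.$$
Integrating out one site of $C$ in $T^1_k\otimes T^2_k$ gives $N^2/r^2$ times an expression of the form $F_XF_Y^T$. If $C$ has another site, its slice is inserted twice in the middle of one window. The norm is $\prec N^2/r^2$ by Lemma 1(b). Lemma 1(a) now bounds the fluctuation of $M$ due to $C$ by
$$\lambda\big(r^2/(N\sqrt{N'})+n_0^{-1/2}\big).$$

Next condition on all slices, and put $a_0=N/p+N^2/r^2$. Both second-moment matrices of $\tilde T^a_k$ have norm $\prec a_0$. By (A.1), $\|\tilde T^a_k\|^2\prec a_0+p^{-2}$. These matrices are independent over $a$ and $k$. A second application of (A.1) bounds the remaining fluctuation by
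$$\frac{\lambda r^2}{N^2N'}\big(\sqrt{N'}a_0+p^{-2}\big).$$
Both errors are at most $\lambda\eta$ by (2). An SVD of $M$ proves the claim.

Rotating the three blocks around the ring shows that $A^2(A^3)^T$, $(A^3)^TA^4$ and $(B^2)^TB^3$ are also known.

### Step 2: Extending a window

Let $X,Y,Z$ be independent windows, each with at least $N$ words. Suppose $XY$ and $YZ$ are known. Put $U=F_{XY}\otimes I$ and $W=I\otimes F_{YZ}$, so that both have rows indexed by the words of $XYZ$. Define
$$R(h)=N_Z^{-1/2}(hZ_z^T)_z,\qquad R'(h)=N_X^{-1/2}(X_x^Th)_x.$$
By (3), these maps are close to isometries. Since $Y_y$ has covariance $I/r$,
$$\mathbb E_Y\,U^TW=RR'^T,\qquad UR=F_{XYZ}.$$
Fixing one index of $Y$ gives row blocks of $U$ and $W$ with squared norms $\prec\eta^2$, by Lemma 1(b). Thus (A.3) and (A.5) give $\|U^TW-RR'^T\|\prec\eta$.

The leading $r^2$ left singular vectors of the estimated $U^TW$ estimate $R$. Multiplying them by the estimated $U$ shows that $XYZ$ is known.

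Identify $\mathbb M$ with $\mathbb R^r\otimes\mathbb R^r$. The blocks of the estimate of $R$, multiplied by $\sqrt{N_Z}$, form a family $\hat R$ for which
$$\|\hat R-(I\otimes Z_z)_z\|_{\rm col}\ \text{is small},\qquad\|\hat R\|_{\rm row}\le2.\tag{C.3}$$
The second bound is enforced by clipping. Each $\hat R_z$ maps the coordinate space of $XYZ$ to that of $XY$. We have suppressed their unknown orthonormal bases, because all later operations are basis-free.

Let $H_0$ be the common coordinate space from Step 1. We make three extensions:

- extend $(A^1)^TA^2$ by $(A^3)^T$, giving maps $H_1\to H_0$;
- extend the result by $A^4$, giving maps $H_2\to H_1$;
- extend $B^1(B^2)^T$ by $B^3$, giving maps $H_3\to H_0$.

### Step 3: Finding one copy of $\mathbb R^r$ in $H_0$

Let $\Pi$ be the orthogonal projection of the matrices on $H_0$ onto the algebra $\mathcal A=\mathbb M\otimes I$. For the first extension, form the map $\mathcal K(Y)=\operatorname{avg}\hat R_zY\hat R_z^T$.

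Cauchy–Schwarz gives
$$\|\operatorname{avg}P_zYQ_z^T\|_F\le\|P\|_{\rm row}\|Q\|_{\rm col}\|Y\|_F,$$
and also the bound with the row and column norms exchanged. By (C.3), replacing $\hat R_z$ with $I\otimes Z_z$ changes $\mathcal K$ by a small amount. The resulting map has mean $\Pi$, and Lemma 1(a) controls its fluctuation. Hence $\hat\Pi=\mathcal K\mathcal K^T$ satisfies $\|\hat\Pi-\Pi\|\le\epsilon$ with $\epsilon$ small.

The *defect* of a nonzero matrix $Z$ is $\|Z-\Pi Z\|_F/\|Z\|_F$. We can compute it to within $\epsilon$. We maintain an orthogonal projection $P$ of rank $k$ and defect at most $\delta_2=4\sqrt\epsilon$, starting from $P=I$.

Rounding the eigenvalues of $\Pi P$ gives a projection $P_0\in\mathcal A$ with $\|P-P_0\|_F\le2\delta_2\sqrt k$. Its rank is a multiple of $r$ and differs from $k$ by at most $4\delta_2^2k$.

Suppose $k>3r/2$. Then $P_0$ has rank at least $2r$. So $P_0\mathcal AP_0$ contains a symmetric traceless matrix of spectral norm one and squared Frobenius norm at least $k/2$. Compressing this matrix by $P$ and removing its trace gives a matrix of defect $O(\delta_2)$. An eigenvalue computation therefore finds a symmetric $Z=PZP$ with $\operatorname{tr}Z=0$, $\|Z\|_F=1$ and defect $O(\delta_2)$.

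Let $a$ be a median eigenvalue of $Z$ on the range of $P$. Then $|a|\le\sqrt{2/k}$. Choose the sign of $W=\pm(Z-aP)$ so that its positive part has $\|W_+\|_F\ge0.7$. This matrix has at most $k/2$ positive eigenvalues, and $\|\hat\Pi W-W\|_F=O(\delta_2)$. With $t=0.1/\sqrt k$, set
$$Y=(\hat\Pi W-tI)_+,\qquad Y_0=(\Pi W-tI)_+\in\mathcal A.$$
Taking positive parts is nonexpansive in Frobenius norm. Hence $\|Y\|_F\ge\frac12$ and $\|Y-Y_0\|_F\le2\epsilon$. The Hoffman–Wielandt inequality gives $\operatorname{rank}Y\le k/2+O(\delta_2^2k)\le3k/4$.

We now use the inequality from [20]
$$\int_0^\infty\|\mathbf 1_{Y^2>u}-\mathbf 1_{Y_0^2>u}\|_F^2\,du\le\|Y-Y_0\|_F\|Y+Y_0\|_F.$$
To check it, let $(\mu_a,x_a)$ and $(\nu_b,x'_b)$ be the eigenpairs of $Y$ and $Y_0$. The integral equals $\sum\langle x_a,x'_b\rangle^2|\mu_a^2-\nu_b^2|$, and Cauchy–Schwarz applies.

Since $\int_0^\infty\|\mathbf 1_{Y^2>u}\|_F^2\,du=\|Y\|_F^2$, some nonzero projection $\mathbf 1_{Y^2>u}$ has defect at most $3\sqrt\epsilon$. Replace $P$ by the one with the least estimated defect. Its defect is at most $\delta_2$ and its rank is at most $3k/4$. The rank has dropped, and the error bound is unchanged.

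We stop when $k\le3r/2$. At that point $P_0=xx^T\otimes I$ for a unit vector $x$. Add or remove $|k-r|$ vectors from an orthonormal basis of the range of $P$. This gives an isometry $J_0:\mathbb R^r\to H_0$ with
$$\|J_0-x\otimes Q_0\|_F=O(\sqrt{\epsilon r})\tag{C.4}$$
for some orthogonal $Q_0$.

### Step 4: Extracting matrices

Consider a family satisfying (C.3). Let $J$ be an isometry into its target space, and suppose that $E=J-x\otimes Q$ has small $\|E\|_F/\sqrt r$. Regard the columns $E_j$ as matrices. For unit $h\in\mathbb M$, (C.2) gives
$$\operatorname{avg}\|E^T(I\otimes Z_z)h\|^2=\sum_j\operatorname{avg}\langle Z_z,E_j^Th\rangle^2\le\lambda\|E\|_F^2/r.$$
The family $(J^T\hat R_z)$ is therefore at small column distance from $(x^T\otimes Q^TZ_z)$.

Stack this family and take its leading $r$ right singular vectors. They form an isometry $J'$ at small *spectral* distance from $x\otimes Q'$, with $Q'$ orthogonal. The family $\hat Z_z=J^T\hat R_zJ'$ has row norm at most $2$, and it is at small column distance from $(Q^TZ_zQ')$.

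Starting from (C.4), apply this to the three extensions. We obtain families of $\mathrm{rc}$-norm at most $2$ with small errors
$$\|\hat A^3-Q_1^TA^3Q_0\|_{\rm row},\qquad\|\hat A^4-Q_1^TA^4Q_2\|_{\rm col},\qquad\|\hat B^3-Q_0^TB^3Q_3\|_{\rm col}.$$

### Step 5: Readers

Use the gauge $(Q_1,Q_2,Q_3)$. The matrix $Q_0$ cancels in the product $\hat A^3\hat B^3$, whose error is
$$\Delta_AB+A\Delta_B+\Delta_A\Delta_B.$$
Submultiplicativity shows that all row and column norms of these terms are small, except possibly $\|\Delta_AB\|_{\rm col}$ and $\|A\Delta_B\|_{\rm row}$. By (C.2),
$$\|\Delta_AB\|_{\rm col}^2\le\lambda\operatorname{avg}\|\Delta_{A,w}\|_F^2/r\le\lambda\|\Delta_A\|_{\rm row}^2.$$
The other is bounded in the same way. Lemma 2(b) gives a weak reader for $C$.

On a new group, the errors of a weak reader have small $\mathrm{rc}$-norm. This follows from Lemma 1(a) and $\|\xi_w\|\prec\eta$. Read such a family $\hat C$. The error of $\hat C\hat A^4$ is $\Delta_C\hat A^4+C\Delta_A$, where $\Delta_A$ now denotes the error of $\hat A^4$.

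Only $\|C\Delta_A\|_{\rm row}$ needs an argument. Apply (C.1) to $Z=\operatorname{avg}\Delta_{A,w}\Delta_{A,w}^T$. This matrix is independent of $C$, has bounded norm, and has small $\operatorname{tr}Z/r$. We obtain a weak reader for $B$. Reading $B$ and $C$ on a new group then gives a weak reader for $A$.

Read the three words of $e_0$, placed in an unused group. The readings are independent, with covariances of norm $O(1/r)$. Their errors have small $\mathbb E\|\Delta\|_F^2/r$. Replacing one factor at a time shows that $\operatorname{tr}(\hat A\hat B\hat C)-T_{e_0}$ has small second moment. This proves Theorem 1(b).

Finally, let $\sigma=0$ and read two consecutive blocks $X,X'$ on a new group. The error of their product is $\Delta\hat X'+X\Delta'$, a sum of two distorted windows. For unit $h$,
$$r\,\mathbb E\langle\Delta_w\hat X'_u,h\rangle^2\le25\,\mathbb E\|\Delta_w^Th\|_F^2,\qquad r\,\mathbb E\langle X_w\Delta'_u,h\rangle^2=\mathbb E\|h\Delta_u'^T\|_F^2.$$
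Both are small, uniformly in $h$. Lemma 1(c) shows that $\|F_{\hat X\hat X'}-F_{XX'}\|$ is small. Lemma 2(a) gives a reader of small accuracy for the third block. Do this for each block. ∎

## Appendix D. Proof of Lemma 5

### Step 1: Alternating least squares

To update block $j$, read all other blocks on a new group and multiply the readings to form $\hat Y$. The new reader returns the least-squares solution $X$ of the observed equations $y_{wv}=\operatorname{tr}(X\hat Y_v)$. This rule commutes with gauge transformations. With $F=F_Y$ and $\hat F=F_{\hat Y}$,
$$\hat X_w^T-X_w^T=-(\hat F^TS_w\hat F)^{-1}\hat F^TS_w(\hat F-F)(X_w^T).$$

Suppose the current readers have accuracy $O(\epsilon)$. Expand $\hat Y$ in their errors $\Delta^l$. A term with $k$ errors is $\epsilon^k$ times a distorted window. By Lemma 1(c), the linear map above equals $-\sum_{l\ne j}\mathbb EF^TF^l$, up to an error of norm $\lambda\epsilon(\epsilon+\eta)$. Here $F^l$ is obtained from $F$ by putting $\Delta^l$ in block $l$.

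Define
$$u_l=\operatorname{avg}\mathbb E\,\Delta^l_w(X^l_w)^T,\qquad v_l=\operatorname{avg}\mathbb E\,(X^l_w)^T\Delta^l_w,\qquad t_l=\operatorname{tr}u_l/r.$$
These have norm $O(\epsilon)$. Integrating out the undistorted blocks shows that the main part of the new error is
$$X\longmapsto-v_{j-1}X-Xu_{j+1}-\sum_{l\notin\{j-1,j,j+1\}}t_lX.$$

After one sweep through the blocks, every error has main part $U_jX+XV_j+t_jX$, with $U_j,V_j$ traceless. In a second sweep, the update reads
$$U_j\leftarrow-V_{j-1},\qquad V_j\leftarrow-U_{j+1},\qquad t_j\leftarrow-\sum_{l\ne j}t_l.$$
Afterwards $V_j+U_{j+1}=0$ for all $j$, and $\sum t_j=0$. The main parts thus have the form $\Xi_jX-X\Xi_{j+1}$ with $\|\Xi_j\|=O(\epsilon)$. Changing the gauge by $I+\Xi_j$ removes them, up to $O(\epsilon^2)$.

Two sweeps therefore improve the accuracy from $\epsilon$ to $\lambda\epsilon(\epsilon+\eta)\le\epsilon/2$. For any fixed $K$, we reach accuracy $n^{-K}$ after $O(\ln n)$ sweeps. The gauge changes are summable, so the gauge and its inverse stay bounded.

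### Step 2: Recovering all slices approximately

Read every block on one more group. If a block has several sites, arrange its members $G_iX'_{w'}$ in a block matrix with rows $i$ and columns $w'$. By (3), this matrix has rank $r$, and its two factors have singular values of order $\sqrt{n_0}$ and $\sqrt{N_{X'}}$.

A truncated SVD recovers the factors with error $n^{O(1)-K}$, up to a bounded gauge. Repeating this splits all blocks into sites.

For each slice of the whole ring, solve least squares against the other $d-1$ sites in this group. The true design satisfies $F^TSF\succeq I/2$ by Lemma 1(c). Every slice is therefore recovered with error $n^{O(1)-K}$.

### Step 3: The Jacobian

This step needs only $m\ge nr^2/\eta^2$. Let $J=(J_1,\dots,J_d)$ be the Jacobian of the map from all slices to $T$, multiplied by $\sqrt{r/n^{d-1}}$. Up to transposition, $J_l=I_n\otimes F_Y$, where $Y$ is the full complementary window. Thus $\|J_l^TJ_l-I\|\prec\eta$.

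For a perturbation $h=(h^l_i)$, put
$$u_l=n^{-1/2}\sum_ih^l_i(G^{(l)}_i)^T,\qquad v_l=n^{-1/2}\sum_i(G^{(l)}_i)^Th^l_i,\qquad t_l=\operatorname{tr}u_l/\sqrt r.$$
For $l\ne l'$, (A.3) and (A.5) put $J_l^TJ_{l'}$ within $\lambda\eta$ of its mean over the other sites. As a bilinear form, that mean is $\langle v_l,u_{l+1}\rangle$ if $l'=l+1$, and $t_lt_{l'}$ if the sites are not adjacent. By (A.4), $\|J^T(S-I)J\|\prec\eta$.

For traceless $U_l,V_l$ and scalars $t_l$, define
$$\Psi(U,V,t)^l_i=n^{-1/2}\big(U_lG^{(l)}_i+G^{(l)}_iV_l+t_lG^{(l)}_i/\sqrt r\big).$$
We have $\mathbb E\Psi^T\Psi=I$, so Lemma 1(a) puts $\Psi$ within $\lambda\eta$ of an isometry. The preceding calculation says that
$$\|J^TSJ-I-\Psi(\mathcal Q-I)\Psi^T\|\prec\eta,$$
where $\mathcal Q$ is the matrix of the quadratic form
$$\sum_l\|V_l+U_{l+1}\|_F^2+\Big(\sum_lt_l\Big)^2.$$

The kernel of $\mathcal Q$ has dimension $dr^2-1$, and its other eigenvalues are $2$ and $d$. Its image under $\Psi$ is the space of infinitesimal gauge transformations, which $J$ annihilates exactly. Hence this space is the whole kernel of $J^TSJ$, and all other eigenvalues lie in $[\frac12,2d]$. In particular, the observations determine the factors locally, up to gauge.

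### Step 4: Exact recovery

Run gradient descent on the squared error over $\Omega$, starting from Step 2. Choose a constant $c$, independent of $K$, with the following properties near any bounded gauge copy $G^*$ of the truth:

- the derivatives of the objective up to order three are at most $n^c$;
- the nonzero eigenvalues of the Hessian at $G^*$ are at least $n^{-c}$.

Step 3 provides the second property. Use the step size $n^{-c}$.

Write an iterate as $G^*+h$, and split $h$ into a gauge direction and its orthogonal complement. Absorb the gauge direction into $G^*$ by an actual gauge transformation. This costs at most $n^{O(1)}\|h\|^2$, because $\Psi$ is close to an isometry. The gradient step contracts the other component by the factor $1-n^{-2c}$, with a remainder of the same quadratic order.

For large enough $K$, each step thus contracts the error by $1-\frac12n^{-2c}$, and the total change of gauge is $o(1)$. Error $\delta$ is reached after $O(n^{2c}\ln(1/\delta))$ steps, with no further observations. ∎
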